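\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Local Maxima of the Bad Science Matrix Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bad science matrix problem asks for the maximum of $\beta(A)=2^{-n}\sum_{x\in\{-1,1\}^n}\|Ax\|_\infty$ over $n\times n$ matrices with unit rows. Albors et al.\ showed that each row of a maximizer points to the centroid of the vertices on which it is largest, and deduced that there are at most $2^{n2^n}$ maximizers. We determine how far this condition can go. Its tie-free solutions are exactly the strict local maxima of $\beta$, and we prove that their number lies between $2^{(0.651-o(1))n^3}$ and $2^{n^3}$. The upper bound also applies to maximizers. When $n$ is a large power of $2$, every $(n-4)\times(n-O(\log n))$ integer matrix with polynomially bounded entries is, up to a scalar, a submatrix of a strict local maximum, and $2^{\Omega(n^3)}$ strict local maxima come within $O(1/\sqrt{\log n})$ of the optimal value.
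\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{n\times n}$ have rows $a_1,\dots,a_n$ of Euclidean length $1$, and let $X$ be uniform on $\{-1,1\}^n$. The bad science matrix problem of Steinerberger \cite{steinerberger} is to maximize
$$\beta(A)=\E\|AX\|_\infty .$$
We write $\beta_n$ for the maximum and call a matrix attaining it \emph{extremal}. The \emph{cell} of the $i^{\text{th}}$ row is
$$W_i=\{x\in\{-1,1\}^n:\ \ip{a_i,x}=\|Ax\|_\infty\}.$$
The Structure Theorem of Albors, Bhatti, Ganjoo, Guo, Kunisky, Mukherjee, Stepin and Zeng \cite{albors} says that an extremal matrix satisfies
\begin{equation}\label{eq:centroid}
a_i=\frac{\sum_{x\in W_i}x}{\big\|\sum_{x\in W_i}x\big\|_2}\qquad(1\le i\le n).
\end{equation}
We ask how restrictive these equations are. There are three reasons to want to know.

\subsection{Counting Extremizers.} Equation \eqref{eq:centroid} leaves finitely many candidates. This is used in \cite{albors} to solve the cases $n\le4$ by computer and to bound the number of extremal matrices by $2^{n2^n}$. The authors ask whether that number can be narrowed down. The number of solutions of \eqref{eq:centroid} is the limit of what their method can give.

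\subsection{Patterns.} The known solutions in small dimensions have few distinct entries, each the square root of a rational number of small height. That the squares are rational follows from \eqref{eq:centroid}. Since \eqref{eq:centroid} has as many equations as unknowns, one might hope that it explains the other regularities too.

\subsection{Local Search.} Repeatedly replacing each row by the right side of \eqref{eq:centroid} never decreases $\beta$. This is Lloyd's algorithm \cite{lloyd} on the cube, and the solutions of \eqref{eq:centroid} are the places where it stops.

\subsection{Known Results.} Steinerberger \cite{steinerberger} proved that $\beta_n=(1+o(1))\sqrt{2\log n}$. The tree and lifting constructions of \cite{albors}, which build on an idea of Kunisky \cite{kunisky}, give $\sqrt{\log_2n+1}$ when $n$ is a power of $2$. Sinha \cite{sinha} describes extremal matrices in terms of centroidal Voronoi partitions, and computes $\beta$ up to $O(1/\sqrt{\log n})$ for random sign matrices and for matrices derived from Hadamard matrices.

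For a single row, \eqref{eq:centroid} says that the weights of a threshold function are proportional to its Chow parameters. Weinberger and Shayevitz \cite{ws} study such functions under the name \emph{strongly spectral threshold}. Lederman et al.\ \cite{lederman} show that Lloyd's algorithm has very many fixed points for noisy random data when the dimension is large compared with the number of points. We are in the opposite regime, with $2^n$ points in dimension $n$. We know of no earlier lower bound for the number of solutions of \eqref{eq:centroid} beyond what the symmetries of explicit examples give.

\section{Main Results}

\subsection{Counting Theorem and Consequences.}
Call $A$ \emph{locally optimal} if it is a strict local maximum of $\beta$ among $n\times n$ matrices with unit rows. The following local version of the Structure Theorem is proved by the same linearization as in \cite{albors}.

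\begin{prop}\label{prop:local}
Let $n\ge2$. A matrix is locally optimal if and only if
\begin{enumerate}[label=(\roman*)]
\item at each vertex $x$, exactly one of the $2n$ numbers $\pm\ip{a_i,x}$ is maximal, and
\item every cell is nonempty and \eqref{eq:centroid} holds.
\end{enumerate}
Every extremal matrix is locally optimal.
\end{prop}

\begin{theorem}[Counting Theorem]\label{thm:count}
The number $L_n$ of locally optimal $n\times n$ matrices satisfies, as $n\to\infty$,
$$\Big(\frac\pi2\Big)^{(1-o(1))n^3}\le L_n\le2^{n^3}.$$
\end{theorem}

The upper bound is an easy adaptation of Chow's count of threshold functions \cite{chow}. It improves the bound on the number of extremal matrices from $2^{n2^n}$ to $2^{n^3}$. The lower bound is our main result. Since $\log_2(\pi/2)=0.651\ldots$, no argument that uses only local optimality can reduce the exponent by more than $35\%$. Permutations and sign changes account for just $2^{O(n\log n)}$ matrices, so the same bounds hold up to symmetry.

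At coarser resolutions the exponent can be found exactly. Call a set of matrices \emph{$\delta$-separated} if any two of them differ by at least $\delta$ in some entry.

\begin{corollary}\label{cor:entropy}
Fix $0<\theta\le\log_2(\pi/2)$. The largest $2^{-\theta n}$-separated set of locally optimal $n\times n$ matrices has $2^{(\theta+o(1))n^3}$ elements.
\end{corollary}

The set of \emph{all} matrices with entries in $[-1,1]$ has the same exponent. To leading order, then, knowing that a matrix satisfies the Structure Theorem saves nothing in describing the first $0.65n$ binary digits of its entries.

\subsection{Construction 1: Arbitrary Submatrices.}
Almost the whole of a locally optimal matrix can be prescribed.

\begin{theorem}[Universality Theorem]\label{thm:universal}
There is an absolute constant $C$ with the following property. Let $n\geq 2$ be a power of $2$, let $H\ge1$, and let $1\le r\le n-2\log_2H-C\log n$. For every $(n-4)\times r$ integer matrix $Z$ with entries in $[-H,H]$, there is a locally optimal $n\times n$ matrix $A$ that contains $\lambda Z$ as a submatrix. The factor $\lambda>0$, the position of the submatrix and the value $\beta(A)$ do not depend on $Z$.
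\end{theorem}

So local optimality forbids no pattern of signs, zeros or rational ratios, apart from $4$ rows and $O(\log(nH))$ columns. Taking $H=2^{n/4}$ gives $2^{(1/8-o(1))n^3}$ locally optimal matrices with exactly the same value of $\beta$.

The construction starts from a tree with two subtrees that read different coordinates. At each vertex of the cube the best row of the left subtree ties with the best row of the right subtree, and every left row meets every right row in this way. We break these ties by threshold functions whose Chow parameters are exactly linear in a large set of their weights. This uses the principle of dithering \cite{schuchman}: uniform noise makes a quantizer linear on average. If the weights on each side sum to zero, the influence of the opposite side averages out, and each row becomes the centroid of its own cell whatever its weights are.

\subsection{Construction 2: Nearly Extremal Matrices.}
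One might try to discard most candidates because their value is too small. At the precision of \cite{sinha} this does not help.

\begin{theorem}[Near-Optimality Theorem]\label{thm:near}
There is an absolute constant $C$ with the following property. If $0<\varepsilon<1/2$ and $n$ is a power of $2$ that is sufficiently large in terms of $\varepsilon$, then at least $(\pi/2)^{(1-\varepsilon)n^3}$ locally optimal $n\times n$ matrices satisfy
$$\beta(A)\ge\beta_n-\frac{C\log(1/\varepsilon)}{\sqrt{\log n}}.$$
\end{theorem}

\subsection{Construction 3: Fans.}
A much simpler example shows that a local maximum can be very poor, and that the arithmetic consequence of the Structure Theorem has a converse.

\begin{prop}\label{prop:fan}
For every $n\ge2$ there is a locally optimal $n\times n$ matrix with $\beta(A)\le\sqrt2$. A number $t\in[-1,1]$ is an entry of some locally optimal square matrix if and only if $t^2$ is rational.
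\end{prop}

Our lower bounds concern local maxima. We do not know the number of extremal matrices, which may be far smaller, nor the constant in $\log_2L_n\asymp n^3$.

\section{Proofs}

Constants implied by $O(\cdot)$ are absolute. The \emph{signed rows} of a matrix are its rows and their negatives.

\subsection{Proof of Proposition \ref{prop:local}}
Call $U_1,\dots,U_n$ a \emph{selection} for $A$ if the $2n$ sets $\pm U_i$ partition the cube and $U_i\subset W_i$. Put $s_i=\sum_{x\in U_i}x$. For every matrix $A'$,
\begin{equation}\label{eq:linear}
\beta(A')\ge2^{1-n}\sum_i\ip{a_i',s_i},
\end{equation}
with equality at $A'=A$. If (i) and (ii) hold, equality persists near $A$ and the right side has its unique maximum at $A$. Hence $A$ is locally optimal.

Now let $A$ be locally optimal or extremal; we prove (i) and (ii). First, every selection has all $s_i\ne0$. Otherwise \eqref{eq:linear} shows that changing row $i$ cannot lower $\beta$, so $A$ is not a strict local maximum. It is not extremal either. Indeed, the other rows alone give the value $\beta(A)$, they reach $\sqrt n$ at no more than $2(n-1)<2^n$ vertices, and taking row $i$ to be $x/\sqrt n$ for another vertex $x$ increases $\beta$. By \eqref{eq:linear}, $a_i$ is a local maximum of $\ip{\cdot,s_i}$ on the sphere, so $a_i=s_i/\|s_i\|_2$ for every selection.

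It remains to exclude ties. Suppose that $x\in U_i$ and that $\pm a_k$ is another maximal signed row at $x$. Moving $x$ from $U_i$ to $\pm U_k$ gives a second selection. Comparing the two shows that $a_i$ and $a_k$ are parallel to $x$. If $k=i$, this contradicts $\ip{a_i,x}=-\ip{a_i,x}$. If $k\ne i$, then $a_k=\pm a_i$, so some selection has $U_k=\emptyset$, again a contradiction. \qed

If $A$ is locally optimal and $c_i$ is the centroid of $W_i$, then equality in \eqref{eq:linear} reads
\begin{equation}\label{eq:value}
\beta(A)=\sum_i2\,\Prob(X\in W_i)\,\|c_i\|_2,\qquad\text{where }\sum_i2\,\Prob(X\in W_i)=1.
\end{equation}
It will be enough to solve \eqref{eq:centroid} approximately.

\begin{lemma}\label{lem:round}
Let $\kappa>0$, and let $\tilde a_1,\dots,\tilde a_n\in\R^n$ have length at least $1$. Let $\tilde A$ be the matrix with rows $\tilde a_i/\|\tilde a_i\|_2$. Suppose that at each vertex one signed row of $\tilde A$ exceeds all others by at least $\kappa/\sqrt n$. Suppose also that the cells of $\tilde A$ are nonempty and that their centroids satisfy $\|c_i-\tilde a_i\|_2<\kappa/(4n)$. Then the matrix with rows $c_i/\|c_i\|_2$ is locally optimal, has the same cells as $\tilde A$, and differs from $\tilde A$ by less than $\kappa/(2n)$ in every entry.
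\end{lemma}

\begin{proof}
Corresponding unit rows are at distance at most $2\|c_i-\tilde a_i\|_2<\kappa/(2n)$. Their inner products with a vertex therefore differ by less than $\kappa/(2\sqrt n)$. So the cells do not change, there are no ties, and Proposition \ref{prop:local} applies.
\end{proof}

\subsection{A Linear Identity}
Fix integers $h\ge1$ and $\ell\ge4$, and put
$$K=2^\ell h,\qquad u=(h,2h,\dots,2^{\ell-1}h),\qquad g(x)=(x\bmod2h)-h.$$
For odd $x$, the number $x-g(x)$ is the odd multiple of $h$ nearest to $x$.

\begin{lemma}\label{lem:dither}
Let $w$ be an integer vector with odd coordinate sum and $\|w\|_1\le K$, and let $v=(\pm u,\pm u,w)$. For a uniform sign vector $Y$, write $T=\ip{v,Y}=U+U'+W$ according to the three parts of $v$, and put $e=\E[Yg(W)]$. Then $T$ is odd, and
$$\E[Y\mathbf 1_{T>K}]=\frac{v-e}{4K},\qquad\Prob(|T|>K)=\frac{K^2-h^2+\E(W-g(W))^2}{4K^2}.$$
\end{lemma}

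\begin{proof}
The variables $U$ and $U'$ are uniform on the $2^\ell$ odd multiples of $h$ in $(-K,K)$, and $W$ is odd. So $T$ is odd, and $U+W$ is never an odd multiple of $h$.

Let $|z|\le2K$, with $z$ not an odd multiple of $h$, and put $\phi(z)=\Prob(U'+z>K)$. Then $\phi(z)=0$ for $z\le0$, and for $z>0$ it is $2^{-\ell}$ times the number of odd multiples of $h$ in $(0,z)$. Writing $[z]$ for the multiple of $2h$ nearest to $z$, we get
$$\phi(z)-\phi(-z)=\frac{[z]}{2K},\qquad\phi(z)+\phi(-z)=\frac{|[z]|}{2K}.$$
Moreover $[U+W]=U+\widetilde W$, where $\widetilde W=W-g(W)$. If $Y_j$ does not occur in $U'$, the symmetry $Y\mapsto-Y$ gives
$$\E[Y_j\mathbf 1_{T>K}]=\E[Y_j\phi(U+W)]=\frac{\E[Y_j(U+\widetilde W)]}{4K}=\frac{v_j-e_j}{4K}.$$
For the remaining coordinates, exchange $U$ and $U'$.

The same symmetry gives $\Prob(|T|>K)=\E|U+\widetilde W|/(2K)$. Finally, if $z$ is an odd multiple of $h$ in $(-K,K)$, summing two arithmetic progressions gives $\E|U+z|=(K^2-h^2+z^2)/(2K)$.
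\end{proof}

\subsection{The Basic Block}
Fix in addition $d\ge2$ and $r,H\ge1$, and put $q=2^d$. We assume that
\begin{equation}\label{eq:standing}
q\,(rH+\sqrt K)\le c_0K
\end{equation}
for a small absolute constant $c_0>0$; in particular $K$ is large. Let $N$ be a multiple of $16$ nearest to $\frac{11}{96}K^2+\frac13h^2$. Then $0.11K^2\le N\le0.12K^2$.

We index vectors by $i\in\{-1,1\}^d$ and call $i$ \emph{free} unless $i=\pm(1,\dots,1)$.

\begin{lemma}\label{lem:complete}
Suppose a vector $z_i\in\Z^r$ with entries in $[-H,H]$ is given for each free $i$. Then there are $w_i\in(2\Z)^{r+10}$, $i\in\{-1,1\}^d$, such that:
\begin{enumerate}[label=(\alph*)]
\item $w_i$ begins with $4z_i$ if $i$ is free, and with $-2\sum_jz_j$ otherwise;
\item $\sum_iw_i=0$, and $\|w_i\|_2^2=N$ for all $i$;
\item $w_i$ is within $\ell^1$-distance $O(q(rH+\sqrt K))$ of a vector that depends only on $i$ and equals $\pm\sqrt N$ times a basis vector. In particular $\|w_i\|_1\le0.4K$.
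\end{enumerate}
\end{lemma}

\begin{proof}
For free $i$, write $N/16-\|z_i\|_2^2=f_i^2+\|m_i\|_2^2$, with the integer $f_i$ as large as possible and $m_i\in\Z^4$. This is possible by the four-square theorem. We have $\|m_i\|_1=O(\sqrt K)$ and $4f_i=\sqrt N+O(rH)$. Put $w_i=4(z_i,i_1f_i,m_i,0,0,0,0,0)$, where $i_1$ is the first coordinate of $i$.

Let $\bar w=-\frac12\sum_{i\text{ free}}w_i$. Its entries are even. Exactly half of the free indices have $i_1=1$, so $\|\bar w\|_1=O(q(rH+\sqrt K))$. As before, write $(N-\|\bar w\|_2^2)/4=f^2+\|m\|_2^2$ with $f$ maximal and $m\in\Z^4$. The two remaining vectors are $\bar w\pm2(0,\dots,0,f,m)$. Since $2f=\sqrt N+O(1+\|\bar w\|_1)$, all three claims hold.
\end{proof}

The \emph{data} of a block are two families $(z_i)$ and $(z_k')$ as in Lemma \ref{lem:complete}, that is, a $(2q-4)\times r$ integer matrix. Let $(w_i)$ and $(w_k')$ be their completions, and put
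$$v_i=\Big(i_1u,\ 0,\ w_i,\ \frac{i_1}2,\ \frac{i_1}2\Big),\qquad v_k'=\Big(0,\ k_1u,\ w_k',\ \frac{k_1}2,\ -\frac{k_1}2\Big).$$
These $2q$ vectors have the same length and have $\ell^1$-norm at most $1.5K$. Also $\sum_iv_i=\sum_kv_k'=0$. Each difference $v_i-v_k'$ satisfies the hypotheses of Lemma \ref{lem:dither}, because exactly one of its last two entries is odd. With $e$ and $W$ as in that lemma, let $\Delta$ be the maximum over all pairs $(i,k)$ of the two numbers
$$\|e\|_\infty\qquad\text{and}\qquad\frac1K\Big|\E g(W)^2-\frac{h^2-1}3\Big|.$$
Next put
$$b=\frac K{16}(233,83,83,83,83,83,83,83),\qquad p=\frac{21}{256},\qquad\kappa=\frac pK.$$
The \emph{block} $R$ consists of the $2q$ vectors
$$\rho_i=\Big(i,\ 0,\ \frac{\kappa b}2,\ \kappa v_i\Big),\qquad\rho_k'=\Big(0,\ k,\ -\frac{\kappa b}2,\ \kappa v_k'\Big),\qquad i,k\in\{-1,1\}^d,$$
in dimension $2d+2\ell+r+20$, which we assume to be at most $n$. We split a vertex accordingly as $y=(y^L,y^R,\xi,Y)$ and write $B=\ip{b,\xi}$. The $r$ columns in which the data appear are the \emph{data columns}.

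\begin{lemma}\label{lem:block}
The block $R$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every $\rho\in R$ has $\|\rho\|_2^2=d+\omega$, where $\omega\in[0.67,0.69]$ depends only on $h$ and $\ell$.
\item At each vertex $y$, one of the numbers $\ip{\rho,y}$, $\rho\in R$, exceeds the others by at least $\kappa$. It differs from $d+\kappa|B|/2$ by at most $1/8$, and $\kappa|B|/2\le2.09$.
\item The set of vertices at which a given $\rho\in R$ is maximal is nonempty, and its centroid is within distance $O(\kappa(n\Delta+1/K))$ of $\rho$.
\item If $h=1$, then $\Delta=0$ and each centroid agrees with the corresponding $\rho$ in the data columns. All centroids then have the same length, which does not depend on the data.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\kappa b/2\|_2^2=0.673\ldots$ and $\|\kappa b/2\|_1=2.086\ldots$, while $\|\kappa v_i\|_1$ and $\|\kappa v_k'\|_1$ are at most $1.5p<1/8$. This gives (a) and the second sentence of (b). It also shows that the best $\rho_i$ is the one with $i=y^L$ and the best $\rho_k'$ is the one with $k=y^R$, each by a margin of more than $1$. For these two,
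$$\ip{\rho_i-\rho_k',y}=\kappa(B+T),\qquad T=\ip{v_i-v_k',Y}.$$
Write $\xi=(\xi_0,\dots,\xi_7)$ and $S=\xi_1+\dots+\xi_7$. Then $B=\pm K$ when $(\xi_0,S)=\pm(-1,3)$, and each of these two events has probability $p$. Otherwise $|B|\ge9K$. Since $T$ is odd, $K$ is even and $|T|\le3K$, we always have $|B+T|\ge1$. This proves (b).

Put $F_{ik}=\sgn(B+T)$. This is an odd function of $(\xi,Y)$, so it equals $1$ with probability exactly $1/2$. The vector $\rho_i$ is maximal when $y^L=i$ and $F_{iy^R}=1$. Conditioned on this event, $y^R$ is still uniform. Hence the centroid of the event is
\begin{equation}\label{eq:cell}
\Big(i,\ 0,\ \frac1q\sum_k\E[\xi F_{ik}],\ \frac1q\sum_k\E[YF_{ik}]\Big).
\end{equation}

\textbf{The coordinates $Y$.} Averaging $F_{ik}$ over $\xi$ gives $2p(\mathbf 1_{T>K}-\mathbf 1_{T<-K})$. By Lemma \ref{lem:dither},
$$\E[YF_{ik}]=\kappa(v_i-v_k'-e).$$
Since $\sum_kv_k'=0$, the last part of \eqref{eq:cell} equals $\kappa v_i$ up to an error of at most $\kappa\Delta$ in each coordinate.

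\textbf{The coordinates $\xi$.} Let $\tau_{ik}=\Prob(|T|<K)$. By oddness we may condition on $\xi_0=1$. The average of $F_{ik}$ over $Y$ is then $1$ if $S\ge-1$, it is $-\tau_{ik}$ if $S=-3$, and it is $-1$ if $S\le-5$. The values $S=\pm1,\pm3,\pm5,\pm7$ occur $35,21,7,1$ times each, so
\begin{equation}\label{eq:base}
\E[\xi_0F_{ik}]=\frac{91-21\tau_{ik}}{128},\qquad\E[\xi_jF_{ik}]=\frac{21+9\tau_{ik}}{128}\quad(1\le j\le7).
\end{equation}
At $\tau_{ik}=133/192$ these numbers are $233p/32$ and $83p/32$, which are the entries of $\kappa b/2$. It remains to compute the average of $\tau_{ik}$ over $k$.

Let $w$ be the part of $v_i-v_k'$ that defines $W$. The cross terms cancel because $\sum_kv_k'=0$, so $\|w\|_2^2$ has average $2N+1$ over $k$. Since $\|w\|_1\le K$,
$$\E(W-g(W))^2=\|w\|_2^2-2\,\E[Wg(W)]+\E g(W)^2=\|w\|_2^2+\frac{h^2-1}3+O(K\Delta).$$
By the choice of $N$, we have $2N+1+\frac{h^2-1}3-h^2=\frac{11}{48}K^2+O(1)$. Lemma \ref{lem:dither} now gives
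$$\frac1q\sum_k\tau_{ik}=\frac34-\frac{11}{192}+O\Big(\frac\Delta K+\frac1{K^2}\Big)=\frac{133}{192}+O\Big(\kappa\Big(\Delta+\frac1K\Big)\Big).$$
As \eqref{eq:base} is affine in $\tau_{ik}$, this proves (c) for $\rho_i$. For $\rho_k'$, replace $F_{ik}$ by $-F_{ik}$ and average over $i$.

If $h=1$, then $g(W)=0$, so $\Delta=0$. The last part of each centroid is then exactly $\kappa v_i$ or $\kappa v_k'$, and every average of $\tau_{ik}$ over one index equals $\frac34-\frac N{2K^2}$. This proves (d).
\end{proof}

The choice $h=1$ spends two columns on each binary digit of the data. To count, we take $h$ exponentially large and let the data supply their own dithering.

\begin{lemma}\label{lem:random}
Let $n$ be large, $\ell=\lceil\sqrt n\,\rceil$ and $n/2\le r\le n$. Let $h=H$ be a prime between $(\pi/2)^rn^{-8}$ and $2(\pi/2)^rn^{-8}$. Take any collection of blocks with at most $n$ vectors in total, and choose all data entries independently and uniformly from $\{1,\dots,h\}$. Then \eqref{eq:standing} holds, and with probability at least $1/2$ every block has $\Delta\le n^{-3}$.
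\end{lemma}

\begin{proof}
Condition \eqref{eq:standing} follows from $q,r\le n$ and $K=2^\ell h$. Fix a pair $(i,k)$ in one block, and let $w$ be the vector that defines $W$. By Lemma \ref{lem:complete}(a), the entries of $w$ in the data columns are independent and uniform modulo $h$.

A function on $\Z/2h\Z$ with total variation $V$ has Fourier coefficients of size at most $V/(4|\nu|)$ for $1\le|\nu|\le h$, by summation by parts. We have $V\le4h$ for $g$ and $V\le2h^2$ for $g^2$. Moreover,
$$\E\exp\frac{\sqrt{-1}\,\pi\nu W}h=\prod_m\cos\frac{\pi\nu w_m}h,$$
and inserting $Y_j$ into the expectation replaces the $j^{\text{th}}$ cosine by $\sqrt{-1}\sin(\pi\nu w_j/h)$. So the frequencies $0$ and $h$ contribute nothing to $e$. Since $W$ is odd, their contribution to $\E g(W)^2$ is the mean of $g^2$ over the odd residues, which is $(h^2-1)/3$. Hence both numbers in the definition of $\Delta$ are at most
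$$2h\sum_{\nu=1}^{h-1}\frac1\nu\sum_j\prod_{m\ne j}\Big|\cos\frac{\pi\nu w_m}h\Big|,$$
where $j$ and $m$ run over the data columns only. As $h$ is an odd prime, the factors of each product are independent, with mean
$$\frac1h\sum_{|a|<h/2}\cos\frac{\pi a}h=\frac1{h\sin(\pi/2h)}=\frac2\pi\big(1+O(h^{-2})\big).$$
The bound therefore has expectation $O(rh\log h\,(2/\pi)^r)=O(n^{-6})$. There are at most $n^2$ pairs, and Markov's inequality finishes the proof.
\end{proof}

If $\Delta\le n^{-3}$, $K\ge n^2$ and $n$ is large, the distance in Lemma \ref{lem:block}(c) is less than $\kappa/(4n)$, as Lemma \ref{lem:round} requires.

\subsection{Proof of Theorem \ref{thm:count}}
\textbf{Upper bound.} By Proposition \ref{prop:local}, the row $a_i$ is determined by $\sum_{x\in W_i}x$. The entries of this vector lie in $[-2^{n-1},2^{n-1}]$ and all have the same parity. For $n\ge2$ this leaves at most $(2^{n-1}+1)^n+(2^{n-1})^n\le2^{n^2}$ possibilities for each row.

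\textbf{Lower bound.} We attach blocks to the leaves of a tree. Since $n$ need not be a power of $2$, their sizes have to vary, and we first arrange that they vary slowly.

Let $L=\lceil\log\log n\rceil$. Let $V=\{-1,1\}^D/\pm$, with the quotient of the Hamming distance, where $D$ is chosen so that $\frac23\le n/(2^L|V|)<\frac43$. Thus $D\sim\log_2n$. We claim that there is a $1$-Lipschitz function $s:V\to\{0,\dots,L+1\}$ with
$$\sum_{\alpha\in V}2^{s(\alpha)}=n$$
and with $s\ge L-1$ outside a set of $n^{o(1)}$ points.

Balls of radius $O(L)$ have $n^{o(1)}$ points, so we can choose $\alpha_0,\dots,\alpha_{L-1}\in V$ at mutual distances greater than $3L$. Start with $s\equiv L$. For $j=0,\dots,L-1$ in turn, if $\sum2^s\not\equiv n\pmod{2^{j+1}}$, replace $s$ by $\min(s,\,j+\dist(\cdot,\alpha_j))$. This changes the sum by an odd multiple of $2^j$. At the end the sum is congruent to $n$ modulo $2^L$ and equals $(1-o(1))2^L|V|$. If it is too small, raise $s$ from $L$ to $L+1$ at suitably many points. If it is too large, lower $s$ from $L$ to $L-1$ instead. At most $(\frac23+o(1))|V|$ points are needed, so we can take them at distance greater than $L+1$ from every $\alpha_j$. This proves the claim.

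Put $\ell=\lceil\sqrt n\,\rceil$ and $r=n-D-2L-2\ell-20$, and take $h$ as in Lemma \ref{lem:random}. To each $\alpha\in\{-1,1\}^D$ with $\alpha_1=1$ we attach a set $R_\alpha\subset\R^{n-D}$ of $2^{s(\alpha)}$ vectors.
\begin{itemize}
\item If $s(\alpha)\ge L-1$, then $R_\alpha$ is a block with $d=s(\alpha)-1$ and its own data, chosen so that $\Delta\le n^{-3}$. We pad $i$ and $k$ with zeros to length $L$, so that all blocks use the same columns for $\xi$ and $Y$.
\item Otherwise $R_\alpha=\{-1,1\}^{s(\alpha)}\times\{0\}$. Here the maximal vector at each vertex wins by at least $2$, and each vector is the centroid of the set on which it wins.
\end{itemize}
Put $R_{-\alpha}=-R_\alpha$. We apply Lemma \ref{lem:round} to the $n$ vectors $(\alpha,\rho)$ with $\alpha_1=1$ and $\rho\in R_\alpha$.

Let $\varphi_\alpha(y)=\max_{\rho\in R_\alpha}(\ip{\rho,y}-\frac12\|\rho\|_2^2)$. For sets of the second kind, $\varphi_\alpha=s(\alpha)/2$. For blocks and their negatives, Lemma \ref{lem:block} shows that $\varphi_\alpha(y)$ is within $1/8$ of $s(\alpha)/2+\psi(y)$, where
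$$\psi(y)=\frac{\kappa|B|}2-\frac{1+\omega}2\in[-0.85,1.26]$$
does not depend on $\alpha$. So if $\alpha$ and $\alpha'$ differ in $j\ge1$ coordinates, then
\begin{equation}\label{eq:gap}
\varphi_{\alpha'}(y)-\varphi_\alpha(y)\le\frac j2+1.4\le2j-0.1.
\end{equation}
At the vertex $(\alpha,y)$, the normalized signed row $(\alpha',\rho)$ takes $D^{-1/2}$ times the value
$$\big(D-2j+\ip{\rho,y}\big)\Big(1+\frac{\|\rho\|_2^2}D\Big)^{-1/2}.$$
Both $|\ip{\rho,y}|$ and $\|\rho\|_2^2$ are at most $L+3$. For $j\le10L$ the value is therefore
$$D-2j+\ip{\rho,y}-\tfrac12\|\rho\|_2^2+O(L^2/D),$$
and for $j>10L$ it is at most $D-18L$. Since $L^2/D\to0$, inequality \eqref{eq:gap} shows that the best row with $\alpha'=\alpha$ exceeds every row with $\alpha'\ne\alpha$ by at least $0.05/\sqrt D$.

The vectors $(\alpha,\rho)$ with $\rho\in R_\alpha$ have a common length, which is at most $\sqrt n$. By Lemma \ref{lem:block}(b), the winner among them has margin at least $\kappa/\sqrt n$ after normalization. The cell of $(\alpha,\rho)$ is thus $\{\alpha\}$ times the set on which $\rho$ is maximal in $R_\alpha$. By Lemma \ref{lem:block}(c), Lemma \ref{lem:round} applies and produces a locally optimal matrix.

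All but $n^{o(1)}+O(n2^{-L})=o(n)$ rows carry data. By Lemma \ref{lem:random}, the number of admissible choices of data is at least
$$\tfrac12h^{r(n-o(n))}=(\pi/2)^{(1-o(1))n^3}.$$
The lengths of the vectors $(\alpha,\rho)$ do not depend on the data. So different data give matrices $\tilde A$ that differ by at least $4\kappa/\sqrt n$ in some entry, and the resulting locally optimal matrices are $3\kappa/\sqrt n$-separated. In particular they are distinct. \qed

\subsection{Proof of Corollary \ref{cor:entropy}}
A $\delta$-separated set of matrices with entries in fixed intervals of length $\eta$ has at most $(\eta/\delta+1)^{n^2}$ elements. Taking $\eta=2$ gives the upper bound.

Let $\theta_0=\log_2(\pi/2)$. In the last proof $\kappa=2^{-(\theta_0+o(1))n}$, so we found a $2^{-(\theta_0+o(1))n}$-separated set of $2^{(\theta_0-o(1))n^3}$ locally optimal matrices. At most $2^{(\theta_0-\theta+o(1))n^3}$ of them are entrywise within $2^{-\theta n}$ of any given matrix. A greedy choice gives the lower bound. \qed

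\subsection{Proof of Theorem \ref{thm:universal}}
Take a single block $R$ with $h=1$, $q=n/2$ and $\ell=\lceil\log_2(c_0^{-2}n^2H)\rceil$. If $C$ is large enough, the hypothesis forces $n$ to be large and gives $r\le n-2d-2\ell-21$. Pad $Z$ with zero columns so that equality holds, and use it as the data. Condition \eqref{eq:standing} is satisfied.

Consider the $n$ vectors $(1,\rho)$, $\rho\in R$, which have the same length. We apply Lemma \ref{lem:block}(b) at $y$ and at $-y$. At a vertex $(1,y)$, the best vector $(1,\rho)$ exceeds the other vectors $(1,\rho')$ by at least $\kappa$, and it exceeds every $-(1,\rho')$ by at least $2-\frac14$. So Lemma \ref{lem:round} applies. By Lemma \ref{lem:block}(d), the centroids of the cells have a common length $\Lambda$ that does not depend on $Z$, and they contain $4\kappa Z$ as a submatrix. The theorem follows with $\lambda=4\kappa/\Lambda$, and $\beta(A)=\Lambda$ by \eqref{eq:value}. \qed

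\subsection{Proof of Theorem \ref{thm:near}}
Let $\bar\Phi$ be the standard Gaussian tail, and define $t_m$ by $\bar\Phi(t_m)=1/m$. Thus $t_m\sim\sqrt{2\log m}$. Since $\bar\Phi(s)\exp(s^2/2)$ is decreasing,
\begin{equation}\label{eq:tail}
\bar\Phi(s)\ge\bar\Phi(t)\exp\big(t(t-s)/2\big)\qquad(0\le s\le t).
\end{equation}
Bentkus and Dzindzalieva \cite{bd} proved that $\Prob(\ip{a,X}\ge s)\le3.2\,\bar\Phi(s)$ for all unit vectors $a$ and all $s$. Hence
\begin{equation}\label{eq:upper}
\beta_n\le t_n+6.4\,n\int_{t_n}^\infty\bar\Phi(s)\,ds=t_n+O(1/t_n).
\end{equation}
Let $q$ be the least power of $2$ with $q\ge4/\varepsilon$, and put $M=n/(2q)$ and $D=\lceil n^{1/3}\rceil$. We replace the tree by a weighted linear code. Below, $\circ$ is the entrywise product and $X$ is uniform on $\{-1,1\}^D$.

\textbf{A good code.} For a subgroup $\Gamma\subset\{-1,1\}^D$ containing $-\mathbf 1$ and a unit vector $a$, put
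$$G(a)=\E\max_{\gamma\in\Gamma}\ip{\gamma\circ a,X}.$$
We use the standard second moment argument for random linear codes. Let $\Gamma$ be generated by $-\mathbf 1$ and $\log_2(M/2)$ independent uniform vectors, and let $a=\mathbf 1/\sqrt D$. As $\gamma$ runs over the $M/2$ products of subsets of these vectors, the vectors $\gamma\circ X$ are uniform and pairwise independent.

Put $t=t_{M/2}$. Since $t=o(D^{1/6})$, the normal approximation to binomial tails \cite[Ch.~VII.6]{feller} gives $\Prob(\ip{a,X}>s)\ge\bar\Phi(s)/2$ for $0\le s\le t$. By Chebyshev's inequality and \eqref{eq:tail}, the maximum is at most $s$ with probability at most $2\exp(-t(t-s)/2)$. The maximum is nonnegative, so integrating gives a subgroup with $G(a)\ge t-4/t$. Enlarging it if necessary, we may assume that $|\Gamma|=M$. By \eqref{eq:tail} we have $t_n-t\le2\log(4q)/t_n$. Together with \eqref{eq:upper}, this gives
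\begin{equation}\label{eq:code}
\max_aG(a)\ge\beta_n-O\Big(\frac{\log(1/\varepsilon)}{\sqrt{\log n}}\Big).
\end{equation}

\textbf{Removing ties.} Now let $a$ maximize $G$. From each $\Gamma$-orbit in the cube choose one point maximizing $\ip{a,\cdot}$. Call the resulting set $Q$ and its centroid $c$. Then $G(a')\ge\ip{a',c}$ for all $a'$, with equality at $a$. Hence $a=c/\|c\|_2$ and $G(a)=\|c\|_2$.

The choice in each orbit is unique. Otherwise, changing it in one orbit would give a centroid $c'\ne c$ that is also equal to $G(a)a$. So at each vertex exactly one of the vectors $\gamma\circ c$ is maximal. The vector $\gamma\circ c$ wins on the set $\gamma\circ Q$, whose centroid is $\gamma\circ c$. Since $|Q|c$ is an integer vector, it wins by at least $2^{-D}$.

\textbf{The matrices.} Put $\ell=\lceil\sqrt n\,\rceil$ and $r=n-D-2d-2\ell-21$, and take $h$ as in Lemma \ref{lem:random}. For each $\gamma\in\Gamma$ take a block $R_\gamma$ of $2q$ vectors with its own data and with $\Delta\le n^{-3}$. Consider the $n$ vectors
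$$(1,\ \gamma\circ c,\ \rho),\qquad\gamma\in\Gamma,\ \rho\in R_\gamma.$$
They have a common length, which is at most $\sqrt n$. By Lemma \ref{lem:complete}(c), corresponding vectors of different blocks are at $\ell^1$-distance $O(q(n2^{-\ell}+K^{-1/2}))=o(2^{-D})$.

So at a vertex $(1,x,y)$ the best of these vectors has the $\gamma$ with $x\in\gamma\circ Q$, and the $\rho\in R_\gamma$ that is maximal at $y$. Its margin is at least $\kappa$. The negatives of the vectors lose by at least $2-\frac14$, by Lemma \ref{lem:block}(b) and because $-\mathbf 1\in\Gamma$. The cells are therefore product sets, and Lemma \ref{lem:round} applies.

Every centroid contains some $\gamma\circ c$ as a subvector, so $\beta(A)\ge\|c\|_2$ by \eqref{eq:value}. The required bound on $\beta(A)$ now follows from \eqref{eq:code}. As in the proof of Theorem \ref{thm:count}, different data give different matrices. For large $n$ their number is at least
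$$\tfrac12h^{rn(1-2/q)}\ge(\pi/2)^{(1-\varepsilon)n^3}.\qed$$

\subsection{Proof of Proposition \ref{prop:fan}}
For $n\ge2$ take as rows the normalizations of the $n$ vectors
$$f_s=\Big(1,\frac s{n-1},\dots,\frac s{n-1}\Big),\qquad s=-(n-1),-(n-3),\dots,n-1.$$
They lie in a plane, and the $2n$ vectors $\pm f_s$ have distinct directions. A vertex with $x_1=1$ and $x_2+\dots+x_n=s$ projects orthogonally to $f_s$. By the Cauchy--Schwarz inequality, the normalization of $f_s$ is the unique maximal signed row at this vertex. These vertices have centroid $f_s$, so the matrix is locally optimal. By Jensen's inequality,
$$\beta(A)=\E\sqrt{1+\frac{(X_2+\dots+X_n)^2}{n-1}}\le\sqrt2.$$

The first entry of row $s$ has square $(1+s^2/(n-1))^{-1}$. If $0<|t|<1$ and $t^{-2}-1=j/k$ with positive integers $j$ and $k$, take $n=4jk+1$ and $s=2j$ to obtain the entry $|t|$. The row $s=0$ has entries $1$ and $0$, and we may change the sign of any row. Conversely, \eqref{eq:centroid} shows that the square of every entry of a locally optimal matrix is rational. \qed

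\end{document}
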